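\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp exponent thresholds for mixed-power penalty methods in nonlinear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The quadratic penalty for an inequality constraint is not twice differentiable. A recently proposed remedy raises the inequality violations to the fourth power and keeps the square for the equalities. We ask whether such a change preserves the convergence guarantees of the quadratic penalty, and we answer this for every pair of exponents not smaller than two. The answer depends only on the ratio $r$ of the larger exponent to the smaller one. Under the error bound condition, the multiplier estimates are always bounded if and only if $r=1$, and feasible limit points are always Karush-Kuhn-Tucker points if and only if $r<2$. When every face of the feasible set has an error bound and the constraint Hessians are locally Lipschitz, second-order stationarity is guaranteed if and only if $r<3/2$. Thus, with squared equalities, the second-order guarantee is lost exactly at the cubic penalty and the first-order guarantee exactly at the quartic one. Using the fourth power for all constraints keeps both.

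\medskip
\noindent\textbf{Keywords:} Penalty methods, augmented Lagrangian methods, error bounds, second-order optimality conditions.
\end{abstract}

\section{Introduction}

Penalty and augmented Lagrangian methods are among the standard tools for nonlinear programming. They replace a constrained problem by a sequence of unconstrained ones. In the nonconvex case these subproblems are solved only to approximate stationarity, so a convergence theory has to say which optimality conditions survive in the limit.

There are two things one would like from the penalty function in such a method. One is \emph{smoothness}: it should be twice differentiable, so that second-order solvers apply to the subproblems. The other is \emph{reliability}: feasible limits of stationary points of the subproblems should be stationary for the original problem, under a constraint qualification (CQ) that is as weak as possible.

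Reliability is usually studied through sequential optimality conditions. These include the approximate Karush-Kuhn-Tucker (AKKT) conditions \cite{AHM}, their second-order version AKKT2 \cite{AHRS}, and the strong variant in \cite{FHS}. For the quadratic penalty, more is now known. Andreani, Haeser, Prado and Secchin \cite{AHPS} showed that the error bound condition alone gives bounded multiplier estimates, and hence KKT limit points. Kanzow and Kr\"uger \cite{KK} extended this to composite objectives. Second-order stationarity was obtained under a strengthened error bound condition in \cite{AHPSS}, and under a new rank condition in \cite{AHdRS}. Powers other than two have been studied as well, for instance in \cite{OBLP}, where the subject is convergence rates for convex problems.

The quadratic penalty is not twice differentiable when inequalities are present. Li, Yamakawa, Fukuda and Yamashita \cite{LYFY} work instead with the smooth function
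\begin{equation}\label{eq:quartic}
f(x)+\frac{\rho}{2}\sum_j h_j(x)^2+\frac{\rho}{4}\sum_i\max\{0,g_i(x)\}^4
\end{equation}
for the constraints $h(x)=0$ and $g(x)\le0$. They build two penalty methods and an augmented Lagrangian method on it, and show that feasible limit points satisfy a sequential condition called $\tilde S$-SAKKT2. A feature of \eqref{eq:quartic} is that the two kinds of constraints carry different exponents. Is such a function as reliable as the quadratic penalty?

We show that it is not, and we determine which exponents are. Let $a\ge2$ be the exponent of the equalities, let $b\ge2$ be that of the inequalities, and put $r=\max\{a,b\}/\min\{a,b\}$. Table~\ref{tab} summarizes our main result, Theorem~\ref{thm:main}. There EB is the error bound condition, FEB is the same condition on every face of the feasible set, and WSOC is the weak second-order necessary condition.

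\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
Guarantee & CQ at the limit & Valid exactly when & For $a=2$\\
\midrule
Bounded multiplier estimates & EB & $r=1$ & $b=2$\\
WSOC (Lipschitz Hessians) & FEB & $r<3/2$ & $b<3$\\
KKT & EB & $r<2$ & $b<4$\\
\bottomrule
\end{tabular}
\caption{The three thresholds}
\label{tab}
\end{table}

The function \eqref{eq:quartic} lies exactly at the last threshold. We give a problem in two variables, satisfying EB, on which every run of the basic penalty method of \cite{LYFY} converges to a feasible point that is not a KKT point. By \cite{AHPS}, the quadratic penalty cannot converge to such a point. In the positive direction, the convergence theorem of \cite{AHPS} corresponds to $a=b=2$. For $1<r<2$ the multiplier estimates may diverge, so a different argument is needed. Our second-order theorem covers problems on which AKKT2 does not imply WSOC, already when $a=b$.

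Section~2 collects the optimality conditions and CQs that we use. Section~3 states the classification and proves its positive half. Section~4 shows that the thresholds are sharp and draws the consequences for the algorithms of \cite{LYFY}. Section~5 contains some closing remarks.

\section{Existing optimality conditions and error bounds}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for the identity matrix, and $t_+\coloneqq\max\{0,t\}$. For $\nu\in(0,1]$, a function is of class $C^{2,\nu}$ if its Hessian is locally H\"older continuous with exponent $\nu$, and $C^{2,0}$ means $C^2$. The problem under study is
\begin{equation}\label{NLP}\tag{NLP}
\begin{aligned}
&\underset{x\in\R^n}{\text{minimize}}&&f(x)\\
&\text{subject to}&&c_i(x)=0,\quad i\in\E,\\
&&&c_i(x)\le0,\quad i\in\I,
\end{aligned}
\end{equation}
where $\E$ and $\I$ are disjoint finite sets and all functions are of class $C^2$. Sums without a stated range run over $\E\cup\I$. Let $\F$ be the feasible set, $A(x)\coloneqq\{i\in\I\mid c_i(x)=0\}$, and $L(x,\lambda)\coloneqq f(x)+\lambda^\top c(x)$. For $\bar x\in\F$ and $y\in\R^n$, put
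\[
S(y,\bar x)\coloneqq\{d\in\R^n\mid\nabla c_i(y)^\top d=0\text{ for all }i\in\E\cup A(\bar x)\}.
\]

\begin{definition}
A Lagrange multiplier at $\bar x\in\F$ is a vector $\lambda$ with $\nabla_xL(\bar x,\lambda)=0$ such that $\lambda_i\ge0$ and $\lambda_ic_i(\bar x)=0$ for $i\in\I$. If one exists, $\bar x$ is a KKT point. The point satisfies WSOC if, for some Lagrange multiplier $\lambda$,
\begin{equation}\label{eq:wsoc}
d^\top\nabla^2_{xx}L(\bar x,\lambda)d\ge0\quad\text{for all }d\in S(\bar x,\bar x).
\end{equation}
\end{definition}

The sequential counterparts are as follows.

\begin{definition}[\cite{AHRS,LYFY}]
A point $\bar x\in\F$ satisfies AKKT2 if there are $x^k\to\bar x$, $\varepsilon_k\to0$ and $\lambda^k$ such that $\nabla_xL(x^k,\lambda^k)\to0$, that $\lambda^k_i\ge0$ and $\min\{\lambda_i^k,-c_i(x^k)\}\to0$ for $i\in\I$, and that
\[
d^\top\nabla^2_{xx}L(x^k,\lambda^k)d\ge-\varepsilon_k\|d\|^2\quad\text{for all }d\in S(x^k,\bar x).
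\]
It satisfies $\tilde S$-SAKKT2 if the same holds with $A(\bar x)$ replaced by $\{i\in A(\bar x)\mid\lambda_i^k>0\}$ in the definition of $S(x^k,\bar x)$.
\end{definition}

The second condition asks more of a given sequence, as \cite[Example~3.3]{LYFY} illustrates. It does not ask more of the limit point.

\begin{proposition}\label{prop:same}
A point satisfies $\tilde S$-SAKKT2 if and only if it satisfies AKKT2.
\end{proposition}
\begin{proof}
The subspace in $\tilde S$-SAKKT2 contains $S(x^k,\bar x)$, which gives one implication. Conversely, take an AKKT2 sequence and add $1/k$ to $\lambda_i^k$ for each $i\in A(\bar x)$. The two subspaces now coincide, while the gradient, the Hessian and the complementarity residual change by $O(1/k)$.
\end{proof}

We therefore measure the quality of limit points by KKT and WSOC, under the following CQs. For $J\subseteq\I$, define the face $\F_J\coloneqq\{x\in\F\mid c_i(x)=0\text{ for }i\in J\}$ and its residual
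\[
v_J(x)\coloneqq\sum_{i\in\E\cup J}|c_i(x)|+\sum_{i\in\I\setminus J}c_i(x)_+ .
\]
We write $v\coloneqq v_\emptyset$.

\begin{definition}
A point $\bar x\in\F$ satisfies the error bound condition (EB) if there is $\kappa>0$ such that $\dist(x,\F)\le\kappa v(x)$ for all $x$ near $\bar x$. It satisfies the facial error bound condition (FEB) if there is $\kappa>0$ such that $\dist(x,\F_J)\le\kappa v_J(x)$ for all $J\subseteq A(\bar x)$ and all $x$ near $\bar x$.
\end{definition}

Both the Mangasarian-Fromovitz CQ and the relaxed constant rank CQ imply EB \cite{AHSS}. The latter is the condition called CRCQ in \cite{LYFY}. It is inherited by the system defining each $\F_J$, so it also implies FEB. Something beyond EB is needed at second order, since WSOC can fail at a strict local minimizer under the Mangasarian-Fromovitz CQ \cite{Anitescu}. Imposing a CQ on systems in which active inequalities are treated as equalities is a known way to obtain second-order conditions at local minimizers; see \cite{ABHS}.

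The following result is our point of comparison. It is not used in the proofs.

\begin{proposition}[\cite{AHPS}; see also \cite{KK}]
Suppose that a subsequence generated by the safeguarded quadratic augmented Lagrangian method converges to a point $\bar x\in\F$ satisfying EB. Then the corresponding multiplier estimates are bounded, and $\bar x$ is a KKT point.
\end{proposition}

We will need a standard consequence of exact penalization.

\begin{lemma}\label{lem:mult}
Suppose that $\dist(\cdot,\F)\le\kappa v$ near $z\in\F$, and that $z$ is a local minimizer over $\F$ of a $C^1$ function $\varphi$. Then there is a Lagrange multiplier $\lambda$ at $z$ for the objective $\varphi$ with $\|\lambda\|_\infty\le\kappa(1+\|\nabla\varphi(z)\|)$.
\end{lemma}
\begin{proof}
Near $z$, the function $\varphi$ is Lipschitz with constant $K\coloneqq1+\|\nabla\varphi(z)\|$. Comparing a point with a nearest feasible point shows that $z$ is an unconstrained local minimizer of $\varphi+K\dist(\cdot,\F)$, and hence of $\varphi+K\kappa v$. Fermat's rule and the sum rule for generalized gradients \cite[Section~2.3]{Clarke} give the claim.
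\end{proof}

\section{Optimality conditions at limits of penalty sequences}

Fix real numbers $a,b\ge2$, and set
\[
\alpha\coloneqq\min\{a,b\},\qquad\beta\coloneqq\max\{a,b\},\qquad r\coloneqq\beta/\alpha .
\]
For $i\in\E$ let $q_i\coloneqq a$ and $\psi_i(t)\coloneqq|t|^a/a$. For $i\in\I$ let $q_i\coloneqq b$ and $\psi_i(t)\coloneqq t_+^b/b$. If only one kind of constraint is present, we may take $a=b$. Given $\rho>0$ and a shift $s\in\R^{\E\cup\I}$, define
\[
L_\rho(x,s)\coloneqq f(x)+\rho\sum_i\psi_i\Big(c_i(x)+\frac{s_i}{\rho}\Big).
\]
For $(a,b)=(2,4)$ this is the augmented Lagrangian of \cite{LYFY}, and $s=0$ gives \eqref{eq:quartic}. To a triple $(x^k,s^k,\rho_k)$ we associate
\[
\lambda_i^k\coloneqq\rho_k\psi_i'\Big(c_i(x^k)+\frac{s_i^k}{\rho_k}\Big),\qquad
\theta_i^k\coloneqq\rho_k\psi_i''\Big(c_i(x^k)+\frac{s_i^k}{\rho_k}\Big),
\]
with the convention $\psi_i''(0)\coloneqq1$ if $i\in\I$ and $b=2$. We call $\lambda^k$ the \emph{multiplier estimate}.

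\begin{definition}\label{def:seq}
A penalty sequence with limit $\bar x\in\F$ is a sequence $\{(x^k,s^k,\rho_k)\}$ such that $x^k\to\bar x$, $\rho_k\to\infty$, $\{s^k\}$ is bounded and, for some $\varepsilon_k\to0$,
\begin{equation}\label{eq:first}
\|\nabla_xL(x^k,\lambda^k)\|\le\varepsilon_k .
\end{equation}
It is a second-order penalty sequence if $\varepsilon_k\to0$ can be chosen so that also
\begin{equation}\label{eq:second}
\nabla^2_{xx}L(x^k,\lambda^k)+\sum_i\theta_i^k\nabla c_i(x^k)\nabla c_i(x^k)^\top\succeq-\varepsilon_k\mathbb I .
\end{equation}
\end{definition}

The vector in \eqref{eq:first} is the gradient of $L_{\rho_k}(\cdot,s^k)$ at $x^k$. For $b>2$, the matrix in \eqref{eq:second} is its Hessian. These are the stopping tests for the subproblems in \cite{LYFY}. A local minimizer of $L_{\rho_k}(\cdot,s^k)$ passes both with $\varepsilon_k=0$. To see this for $b=2$, replace $t_+^2$ by $t^2$ in the terms whose argument vanishes at $x^k$. This gives a majorant that agrees with $L_{\rho_k}(\cdot,s^k)$ at $x^k$, is $C^2$ near $x^k$, and has the matrix in \eqref{eq:second} as its Hessian there.

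We can now state the classification. Each assertion refers to all problems of the form \eqref{NLP}, in all dimensions.

\begin{theorem}\label{thm:main}
Let $a,b\ge2$ and $\nu\in[0,1]$.
\begin{enumerate}[\rm(i)]
\item Every penalty sequence whose limit satisfies EB has bounded multiplier estimates if and only if $r=1$.
\item Every penalty sequence whose limit satisfies EB converges to a KKT point if and only if $r<2$.
\item For constraints of class $C^{2,\nu}$, every second-order penalty sequence whose limit satisfies FEB converges to a point satisfying WSOC if and only if
\begin{equation}\label{eq:range}
r=1\qquad\text{or}\qquad r<1+\min\{\nu,\tfrac12\}.
\end{equation}
\end{enumerate}
\end{theorem}

The rest of this section proves the three ``if'' statements. Throughout, $k$ is large and $C$ denotes a positive constant, independent of $k$, that may change from line to line. We use the notation
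\[
\tau_k\coloneqq\rho_k^{-1/(\beta-1)},\qquad\xi^k\coloneqq\sum_i\lambda_i^k\nabla c_i(x^k).
\]
Thus $\tau_k\to0$, and $\xi^k\to-\nabla f(\bar x)$ by \eqref{eq:first}. Let $B$ be a closed ball centered at $\bar x$ on which the error bound holds. Since $\lambda_i^k\ge0$ for $i\in\I$, we have $(\lambda^k)^\top c(z)\le0$ for $z\in\F$. Expanding $c$ at $x^k$ gives a constant $M$ such that
\begin{equation}\label{eq:key}
(\lambda^k)^\top c(x^k)+(\xi^k)^\top(z-x^k)\le M\|\lambda^k\|\,\|z-x^k\|^2\quad\text{for all }z\in\F\cap B .
\end{equation}

The first step is to test \eqref{eq:key} at a nearest feasible point, a familiar device for sharp weakly convex functions \cite{DDMP}. With unequal exponents, the remainder can be absorbed when $\beta<2\alpha$.

\begin{lemma}\label{lem:rates}
Let $r<2$, and consider a penalty sequence whose limit satisfies EB. Then
\[
v(x^k)=O(\tau_k),\quad(\lambda^k)^\top c(x^k)=O(\tau_k),\quad\|\lambda^k\|=O(\tau_k^{1-r}),\quad\|\theta^k\|=O(\tau_k^{1-2r}).
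\]
In particular, $\{\lambda^k\}$ is bounded if $r=1$.
\end{lemma}
\begin{proof}
We drop the index $k$. Put $u_i\coloneqq c_i(x)+s_i/\rho$ for $i\in\E$ and $u_i\coloneqq(c_i(x)+s_i/\rho)_+$ for $i\in\I$. Then $|\lambda_i|=\rho|u_i|^{q_i-1}$ and $0\le\theta_i\le(q_i-1)\rho|u_i|^{q_i-2}$, where $0^0=1$. Define
\[
V\coloneqq\max\{\tau,\|u\|_\infty\},\qquad W\coloneqq\rho\sum_i|u_i|^{q_i}.
\]
As $\bar x$ is feasible, $V\to0$, and we may assume $V\le1$. Since $1/\rho=\tau^{\beta-1}\le\tau$, we have $v(x)\le CV$. Moreover, $W=\lambda^\top u=\lambda^\top c(x)+\lambda^\top s/\rho$ and $|\lambda_i|/\rho\le V$, so
\begin{equation}\label{eq:W}
|W-\lambda^\top c(x)|\le CV .
\end{equation}
By EB, there is $z\in\F\cap B$ with $\|z-x\|\le CV$. Inserting it in \eqref{eq:key} and using \eqref{eq:W}, we find a constant $C_0$ with
\begin{equation}\label{eq:upper}
W\le C_0V+C_0\|\lambda\|V^2 .
\end{equation}
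We also have
\begin{equation}\label{eq:lower}
\rho V^\beta\le W+V .
\end{equation}
Indeed, if $V=\tau$ then $\rho V^\beta=V$, and if $V=|u_i|$ then $\rho V^\beta\le\rho|u_i|^{q_i}\le W$.

Distinguishing the cases $|u_i|\ge2C_0V^2$ and $|u_i|<2C_0V^2$, we get
\[
C_0V^2|u_i|^{q_i-1}\le\tfrac12|u_i|^{q_i}+CV^{2q_i}\le\tfrac12|u_i|^{q_i}+CV^{2\alpha}.
\]
Multiply by $\rho$ and sum over $i$. Then \eqref{eq:upper} yields
\begin{equation}\label{eq:absorb}
W\le CV+C\rho V^{2\alpha}.
\end{equation}
Together with \eqref{eq:lower}, this gives $\rho V^\beta(1-CV^{2\alpha-\beta})\le CV$. Since $2\alpha>\beta$ and $V\to0$, we conclude that $\rho V^{\beta-1}\le C$, that is, $V\le C\tau$. Now \eqref{eq:absorb} gives $W\le C\tau+C\rho\tau^\beta\le C\tau$. The first two estimates follow from $v(x)\le CV$ and \eqref{eq:W}.

Finally, $|u_i|^{q_i}\le W/\rho\le C\tau^\beta$. For $j\in\{1,2\}$ we therefore have
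\[
\rho|u_i|^{q_i-j}\le C\tau^{1-\beta}\tau^{\beta(q_i-j)/q_i}=C\tau^{1-j\beta/q_i}\le C\tau^{1-jr},
\]
which proves the last two estimates.
\end{proof}

By Lemma~\ref{lem:rates}, each quotient $c_i(x^k)/\tau_k$ is bounded above. After passing to a subsequence, there is a set $J\subseteq A(\bar x)$ such that
\begin{equation}\label{eq:J}
c_i(x^k)=O(\tau_k)\ \text{ for }i\in\E\cup J,\qquad c_i(x^k)/\tau_k\to-\infty\ \text{ for }i\in\I\setminus J .
\end{equation}
As $s^k/\rho_k=O(\tau_k)$, it follows that $\lambda_i^k=\theta_i^k=0$ for $i\in\I\setminus J$ and large $k$.

The multiplier estimates may diverge, but $\tau_k\|\lambda^k\|\to0$. This is enough to replace them by bounded multipliers at nearby feasible points.

\begin{theorem}\label{thm:kkt}
Let $r<2$, and consider a penalty sequence whose limit $\bar x$ satisfies EB. Then $\bar x$ is a KKT point. More precisely, if \eqref{eq:J} holds along a subsequence, then some Lagrange multiplier $\lambda^*$ vanishes outside $\E\cup J$.
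\end{theorem}
\begin{proof}
We work along the subsequence. Fix $\delta\in(0,1)$. The constants $C$ below do not depend on $\delta$, although the index from which the estimates hold may. Let $z^k$ minimize
\[
\varphi_k(z)\coloneqq-(\xi^k)^\top(z-x^k)+\frac{\delta}{\tau_k}\|z-x^k\|^2
\]
over the compact set $\F\cap B$. Since $\dist(x^k,\F)\le C\tau_k$, we have $\varphi_k(z^k)\le C\tau_k$. By Lemma~\ref{lem:rates}, $M\|\lambda^k\|\le\delta/(2\tau_k)$ for large $k$, and so \eqref{eq:key} gives
\[
\varphi_k(z^k)\ge(\lambda^k)^\top c(x^k)+\frac{\delta}{2\tau_k}\|z^k-x^k\|^2\ge-C\tau_k+\frac{\delta}{2\tau_k}\|z^k-x^k\|^2 .
\]
Hence $\|z^k-x^k\|\le C\tau_k/\sqrt\delta$. In particular, $z^k\to\bar x$ and
\begin{equation}\label{eq:grad}
\|\nabla\varphi_k(z^k)+\xi^k\|=\frac{2\delta}{\tau_k}\|z^k-x^k\|\le C\sqrt\delta .
\end{equation}
For large $k$, the point $z^k$ is interior to $B$, and \eqref{eq:J} shows that $c_i(z^k)<0$ for $i\in\I\setminus J$. Lemma~\ref{lem:mult} thus provides a bounded sequence $\{\tilde\lambda^k\}$ with
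\[
-\nabla\varphi_k(z^k)=\sum_{i\in\E\cup J}\tilde\lambda_i^k\nabla c_i(z^k),\qquad\tilde\lambda_i^k\ge0\ \text{ for }i\in J .
\]
Taking an accumulation point of $\{\tilde\lambda^k\}$ and using \eqref{eq:grad}, we see that $-\nabla f(\bar x)$ is within distance $C\sqrt\delta$ of the cone
\[
\Big\{\sum_{i\in\E\cup J}\lambda_i\nabla c_i(\bar x)\ \Big|\ \lambda_i\ge0\text{ for }i\in J\Big\}.
\]
This cone is finitely generated, hence closed, and it does not depend on $\delta$. Letting $\delta\to0$ shows that it contains $-\nabla f(\bar x)$.
\end{proof}

For the second-order statement, we move critical directions along a face. The next lemma takes the place of a constant rank assumption.

\begin{lemma}\label{lem:transport}
Let $\bar x$ satisfy FEB, and let $J\subseteq A(\bar x)$ and $d\in S(\bar x,\bar x)$. If $y^k\in\F_J$ and $y^k\to\bar x$, then there are $d^k\to d$ and a bounded sequence $\{w^k\}$ such that, for all large $k$ and all $i\in\E\cup J$,
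\begin{equation}\label{eq:transport}
\nabla c_i(y^k)^\top d^k=0,\qquad\nabla c_i(y^k)^\top w^k+(d^k)^\top\nabla^2c_i(y^k)d^k=0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $\delta_k\coloneqq\sum_{i\in\E\cup A(\bar x)}|\nabla c_i(y^k)^\top d|$, so that $\delta_k\to0$. Fix $k$ so large that $A(y^k)\subseteq A(\bar x)$ and the error bound for $\F_J$ holds near $y^k$. As $t\searrow0$, we have $v_J(y^k+td)\le t\delta_k+o(t)$. Hence there are $z_t\in\F_J$ with $\|z_t-y^k-td\|\le\kappa t\delta_k+o(t)$. Let $d^k$ be an accumulation point of $(z_t-y^k)/t$. Then $\|d^k-d\|\le\kappa\delta_k$. Since $d^k$ is tangent to $\F_J$ at $y^k$, it satisfies the first equation in \eqref{eq:transport}, and $\nabla c_i(y^k)^\top d^k\le0$ for $i\in A(y^k)$.

It follows that $v_J(y^k+td^k)\le Ct^2$ for all small $t>0$. How small $t$ must be depends on $k$, but $C$ depends only on bounds for the Hessians and for $\|d^k\|$. A second use of the error bound gives vectors $w_t$ with $\|w_t\|\le2\kappa C$ and $y^k+td^k+\frac12t^2w_t\in\F_J$. For $i\in\E\cup J$, Taylor's formula at $y^k$ yields
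\[
0=\tfrac12t^2\big(\nabla c_i(y^k)^\top w_t+(d^k)^\top\nabla^2c_i(y^k)d^k\big)+o(t^2).
\]
Any accumulation point $w^k$ of $w_t$ as $t\searrow0$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:wsoc}
Let the constraints be of class $C^{2,\nu}$, and assume \eqref{eq:range}. If the limit $\bar x$ of a second-order penalty sequence satisfies FEB, then $\bar x$ is a KKT point and \eqref{eq:wsoc} holds for every Lagrange multiplier.
\end{theorem}
\begin{proof}
Pass to a subsequence satisfying \eqref{eq:J}, take $\lambda^*$ from Theorem~\ref{thm:kkt}, and fix $d\in S(\bar x,\bar x)$. By \eqref{eq:J}, $v_J(x^k)=O(\tau_k)$. So there are $y^k\in\F_J$ with $\|x^k-y^k\|=O(\tau_k)$. Take $d^k$ and $w^k$ from Lemma~\ref{lem:transport}. We may assume that $w^k\to w$.

We test \eqref{eq:second} with $d^k$, recalling that $\lambda^k$ and $\theta^k$ vanish outside $\E\cup J$. For $i\in\E\cup J$, the first equation in \eqref{eq:transport} gives $\nabla c_i(x^k)^\top d^k=O(\tau_k)$. Since $r<3/2$, Lemma~\ref{lem:rates} shows that
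\begin{equation}\label{eq:curv}
\sum_i\theta_i^k\big(\nabla c_i(x^k)^\top d^k\big)^2=O(\tau_k^{3-2r})\to0 .
\end{equation}
Next, we have
\[
\sum_i\lambda_i^k\big(\nabla c_i(x^k)-\nabla c_i(y^k)\big)\to0,\qquad
\sum_i\lambda_i^k\big(\nabla^2c_i(x^k)-\nabla^2c_i(y^k)\big)\to0 .
\]
The first sum is $O(\tau_k^{2-r})$. If $r>1$, the second is $O(\tau_k^{1-r+\nu})$, and the exponent is positive by \eqref{eq:range}. If $r=1$, it tends to zero because $\{\lambda^k\}$ is bounded and the Hessians are continuous. With the second equation in \eqref{eq:transport}, we obtain
\begin{align*}
\sum_i\lambda_i^k(d^k)^\top\nabla^2c_i(x^k)d^k
&=-\sum_i\lambda_i^k\nabla c_i(y^k)^\top w^k+o(1)\\
&=-(\xi^k)^\top w^k+o(1)\ \to\ \nabla f(\bar x)^\top w .
\end{align*}
Combining this with \eqref{eq:second} and \eqref{eq:curv} gives
\[
d^\top\nabla^2f(\bar x)d+\nabla f(\bar x)^\top w\ge0 .
\]
In the limit, \eqref{eq:transport} becomes $\nabla c_i(\bar x)^\top w=-d^\top\nabla^2c_i(\bar x)d$ for $i\in\E\cup J$. Since $\lambda^*$ vanishes outside this set,
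\[
\nabla f(\bar x)^\top w=-\sum_i\lambda_i^*\nabla c_i(\bar x)^\top w=\sum_i\lambda_i^*\,d^\top\nabla^2c_i(\bar x)d .
\]
Thus $d^\top\nabla^2_{xx}L(\bar x,\lambda^*)d\ge0$.

To treat the other multipliers, apply Lemma~\ref{lem:transport} to the index set $A(\bar x)$ and the constant sequence $\bar x$. It gives $\bar w$ with $\nabla c_i(\bar x)^\top\bar w=-d^\top\nabla^2c_i(\bar x)d$ for all $i\in\E\cup A(\bar x)$. For any Lagrange multiplier $\lambda$, we then have $d^\top\nabla^2_{xx}L(\bar x,\lambda)d=d^\top\nabla^2f(\bar x)d+\nabla f(\bar x)^\top\bar w$, which does not depend on $\lambda$.
\end{proof}

The following example shows that Theorem~\ref{thm:wsoc} cannot be deduced from AKKT2 or $\tilde S$-SAKKT2.

\begin{example}
In $\R^3$, minimize $-x_3^2$ subject to
\[
c_1(x)=x_1\le0,\qquad c_2(x)=x_2\le0,\qquad c_3(x)=x_1+(1+x_3)x_2\le0,
\]
and let $\bar x=0$.
\end{example}

We restrict attention to $|x_3|\le1/2$, where the third constraint follows from the other two. If $3\notin J$, the error bound for $\F_J$ is immediate. If $3\in J$, then $\F_J$ is the $x_3$-axis, and
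\[
|x_1|+(1+x_3)|x_2|=2(x_1)_++2(1+x_3)(x_2)_+-c_3(x)\le3v_J(x).
\]
So FEB holds. The only Lagrange multiplier is zero, and WSOC fails for $d=(0,0,1)$. At $x^k=(0,-1/k,0)$, however, $\nabla f(x^k)=0$ and the three constraint gradients are linearly independent, so $S(x^k,\bar x)=\{0\}$. Hence $\bar x$ satisfies AKKT2, and also $\tilde S$-SAKKT2 by Proposition~\ref{prop:same}. Theorem~\ref{thm:wsoc} with $a=b$ shows that no second-order penalty sequence converges to $\bar x$, for any $b\ge2$.

We close the section with a case in which the ratio does not matter. It shows that, under EB, the function \eqref{eq:quartic} can lose the KKT guarantee only through degenerate equalities.

\begin{proposition}
Let $a\le b$. Suppose that the limit $\bar x$ of a penalty sequence satisfies EB and that the vectors $\nabla c_i(\bar x)$, $i\in\E$, are linearly independent. Then $\{\lambda^k\}$ is bounded and $\bar x$ is a KKT point.
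\end{proposition}
\begin{proof}
We use the notation in the proof of Lemma~\ref{lem:rates}, where \eqref{eq:upper} and \eqref{eq:lower} were derived without any restriction on $r$. For $i\in\I$, we have $\lambda_i\le\rho V^{\beta-1}$. Since $\xi$ is bounded, linear independence gives $\|\lambda\|\le C(1+\rho V^{\beta-1})$. Then \eqref{eq:upper} and \eqref{eq:lower} yield $\rho V^\beta\le CV+C\rho V^{\beta+1}$. So $\rho V^{\beta-1}$ is bounded, and hence so is $\lambda$. As $\lambda_i^k=0$ for $i\in\I\setminus A(\bar x)$ and large $k$, any accumulation point of $\{\lambda^k\}$ is a Lagrange multiplier.
\end{proof}

\section{Algorithms that generate nonstationary points}

We now prove the ``only if'' statements of Theorem~\ref{thm:main}. All counterexamples have the same form. Given $f,P,Q\colon\R^2\to\R$, the \emph{model problem} $(f,P,Q)$ minimizes $f$ subject to
\[
\begin{cases}
P(x)=0,\quad Q(x)\le0,\quad-Q(x)\le0&\text{if }a\le b,\\
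Q(x)=0,\quad P(x)\le0,\quad-P(x)\le0&\text{if }a>b .
\end{cases}
\]
In both cases,
\[
L_\rho(x,0)=f(x)+\frac\rho\alpha|P(x)|^\alpha+\frac\rho\beta|Q(x)|^\beta .
\]
One of the functions $P,Q$ will always be $x_1$. The other will vanish on the line $x_1=0$ and have zero gradient at the origin. Then every face equals this line and $v_J(x)\ge|x_1|$, so FEB holds with $\kappa=1$. The origin is a KKT point exactly when $\partial_2f(0)=0$. In that case, it satisfies WSOC exactly when $\partial_{22}f(0)\ge0$.

\subsection{The penalty method}

The basic penalty method \cite[Algorithm~1]{LYFY} uses $(a,b)=(2,4)$ and $s^k=0$. It chooses $\rho_k\to\infty$ and $\varepsilon_k\searrow0$, and accepts any $x^k$ that satisfies \eqref{eq:first} and \eqref{eq:second}.

\begin{example}\label{ex:quartic}
Let $(a,b)=(2,4)$. In $\R^2$, minimize $-10x_1-4x_2$ subject to
\[
x_1x_2=0,\qquad x_1\le0,\qquad-x_1\le0 .
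\]
\end{example}

With $\tau=\rho^{-1/3}$ and $x=\tau X$, the function \eqref{eq:quartic} equals $\tau\Psi(X)$, where
\[
\Psi(X)=-10X_1-4X_2+\tfrac12X_1^2X_2^2+\tfrac14X_1^4 .
\]
Its gradient with respect to $x$ is $\nabla\Psi(X)=(X_1^3+X_1X_2^2-10,\ X_1^2X_2-4)$. We have
\[
\nabla\Psi(2,1)=0,\qquad\nabla^2\Psi(2,1)=\begin{bmatrix}13&4\\4&4\end{bmatrix}\succ0 .
\]
So $\rho^{-1/3}(2,1)$ is a strict local minimizer for every $\rho>0$, and the method is well defined.

Along any run, $\nabla\Psi(X^k)\to0$. This means that $X_1^2X_2\to4$ and $X_1^3+(X_1^2X_2)^2/X_1^3\to10$ along the sequence. Hence $X_1^k$ is bounded and eventually bounded away from zero, and $X_2^k$ is bounded. Therefore \emph{every} run converges to the origin, which satisfies EB and is not a KKT point. This agrees with \cite[Theorem~4.2]{LYFY}, which asserts $\tilde S$-SAKKT2 and not KKT.

The path of local minimizers does not depend on the problem being unbounded below. If we add the constraint $x_2\le1$, then $(0,1)$ is the unique solution and the unique KKT point. The points $\rho^{-1/3}(2,1)$ remain strict local minimizers for all $\rho>1$.

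We next treat the ratios below two. The following result shows that the rate for $\lambda^k$ in Lemma~\ref{lem:rates} is attained, and that the smoothness assumption in Theorem~\ref{thm:wsoc} is needed.

\begin{proposition}\label{prop:small}
\begin{enumerate}[\rm(i)]
\item If $1<r<2$, there is a model problem with quadratic data that has a penalty sequence with limit $0$ and $\|\lambda^k\|\ge\tau_k^{1-r}\to\infty$.
\item If $1<r<3/2$, there is a model problem with constraints of class $C^{2,r-1}$ that has a second-order penalty sequence whose limit violates WSOC.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $f=-2x_1-x_2^2$, $P=x_1x_2$ and $Q=x_1$. Let $\tau_k=2^{-k}$, $\rho_k=\tau_k^{1-\beta}$, $s^k=0$ and $x^k=(\tau_k,\tau_k^{r-1})$. The multiplier estimate of $Q$ is $\rho_k\tau_k^{\beta-1}=1$, that of $P$ is $\rho_k\tau_k^{r(\alpha-1)}=\tau_k^{1-r}$, and the remaining one is zero. Hence
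\[
\nabla_xL(x^k,\lambda^k)=(0,\ \tau_k^{2-r}-2\tau_k^{r-1})\to0 .
\]

(ii) For the same data, the Hessian of $L_{\rho_k}(\cdot,0)-f$ at $x^k$ is
\[
H_k=\begin{bmatrix}(\alpha+\beta-2)\tau_k^{-1}&\alpha\tau_k^{1-r}\\ \alpha\tau_k^{1-r}&(\alpha-1)\tau_k^{3-2r}\end{bmatrix}.
\]
Completing the square, we get $d^\top H_kd\ge\tau_k^{-1}d_1^2+2\alpha\tau_k^{1-r}d_1d_2\ge-\alpha^2\tau_k^{3-2r}d_2^2$.

Choose $\zeta\in C^\infty(\R^2)$, supported in the ball of radius $1/4$ about the origin, with $\zeta(z)=\|z\|^2$ near the origin. Replace $P$ by $x_1x_2+\chi(x)$, where
\[
\chi(x)\coloneqq\sum_{k\ge1}\tau_k^{r+1}\,\zeta\Big(\frac{x-x^k}{\tau_k}\Big).
\]
The $k$th term is supported in the strip $|x_1-\tau_k|\le\tau_k/4$, and these strips are disjoint. Its $C^2$ norm is $O(\tau_k^{r-1})$, so the series converges in $C^2$. Its Hessian is H\"older continuous with exponent $r-1$ and a constant independent of $k$. Any two points lie in at most two of the strips, so $\chi\in C^{2,r-1}$. Moreover, $\chi$ and its first two derivatives vanish on the line $x_1=0$.

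At $x^k$ we have $\chi=0$, $\nabla\chi=0$ and $\nabla^2\chi=2\tau_k^{r-1}\mathbb I$. So the multiplier estimates and the gradient in (i) are unchanged, and the matrix in \eqref{eq:second} becomes
\[
\nabla^2f+2\mathbb I+H_k\succeq-\alpha^2\tau_k^{3-2r}\mathbb I .
\]
As $r<3/2$, this is a second-order penalty sequence. WSOC fails at the origin because $\partial_{22}f=-2$.
\end{proof}

\subsection{The augmented Lagrangian method}

The augmented Lagrangian method \cite[Algorithm~3]{LYFY} keeps the shifts $s^k$ in a fixed bounded set, with $s_i^k\ge0$ for $i\in\I$. It computes $x^k$ satisfying \eqref{eq:first} and \eqref{eq:second}, and multiplies $\rho_k$ by a fixed factor larger than one unless
\[
R_k\coloneqq\max\Big\{\max_{i\in\E}|c_i(x^k)|,\ \max_{i\in\I}\big|\max\{c_i(x^k),-s_i^k/\rho_k\}\big|\Big\}
\]
is at most a fixed fraction of $R_{k-1}$. Hence either $\rho_k\to\infty$, or $\rho_k$ is eventually constant and $R_k\to0$. This description makes sense for all exponents.

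The next theorem shows that, from the ratios $3/2$ and $2$ onward, the guarantees fail even for quadratic data and exact local minimizers, whichever bounded shifts are used.

\begin{theorem}\label{thm:spurious}
Let $\ell\in\{1,2\}$ and $r\ge1+1/\ell$. There is $\eta>0$ such that the model problem
\[
f=-x_1-\eta x_2^\ell,\qquad P=x_1x_2,\qquad Q=x_1
\]
has the following property. For every bounded set $\Sigma$ of shifts, there is $\bar\rho$ such that, for all $\rho\ge\bar\rho$ and $s\in\Sigma$, the function $L_\rho(\cdot,s)$ has a local minimizer $x$ with
\[
|x_1-\tau|<\tfrac12\tau,\qquad|x_2|<\tfrac12\tau^{r-1},\qquad\text{where }\tau=\rho^{-1/(\beta-1)} .
\]
These points tend to the origin as $\rho\to\infty$. The origin is not a KKT point if $\ell=1$, and it violates WSOC if $\ell=2$.
\end{theorem}
\begin{proof}
The function
\[
\Phi(X)\coloneqq-X_1+\frac1\beta|X_1|^\beta+\frac1\alpha|X_1X_2|^\alpha
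\]
has $(1,0)$ as its unique global minimizer. Let $D$ be the closed disc of radius $1/2$ about this point. Put $\Delta\coloneqq\min_{\partial D}\Phi-\Phi(1,0)>0$ and $\eta\coloneqq\Delta/4$. A continuous function that differs from $\Phi$ by less than $\Delta/2$ on $D$ attains its minimum over $D$ in the interior.

Substitute $x=(\tau X_1,\tau^{r-1}X_2)$. Then $c_i(x)=\tau^{\beta/q_i}c_i(X)$ for each of the three constraints. Since $\psi_i$ is positively homogeneous of degree $q_i$ and $\rho\tau^\beta=\tau$,
\[
\frac1\tau L_\rho(x,s)=-X_1-\eta\,\tau^{\ell(r-1)-1}X_2^\ell+\sum_i\psi_i\big(c_i(X)+\tau^{\beta-1-\beta/q_i}s_i\big).
\]
We have $\ell(r-1)-1\ge0$. So, for $\tau\le1$, the second term is at most $\Delta/4$ in absolute value on $D$. Also $\beta>2$, whence $\beta-1-\beta/q_i\ge\beta/2-1>0$. The sum of the first and third terms therefore converges to $\Phi$ as $\rho\to\infty$, uniformly on $D\times\Sigma$. For large $\rho$, we obtain a local minimizer in the interior of $D$, as claimed. Finally, $\partial_2f(0)=-\eta$ if $\ell=1$, and $\partial_{22}f(0)=-2\eta$ if $\ell=2$.
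\end{proof}

Suppose that the augmented Lagrangian method starts with a penalty parameter at least $\bar\rho$ and selects these local minimizers. Then $R_k\ge x_1^k>\tau_k/2$, so $\rho_k$ cannot be eventually constant. Thus $\rho_k\to\infty$, and the method converges to the origin.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency is given by Lemma~\ref{lem:rates} and Theorems~\ref{thm:kkt} and~\ref{thm:wsoc}. Necessity in (ii) follows from Theorem~\ref{thm:spurious} with $\ell=1$. The same example settles (i) for $r\ge2$, since an accumulation point of the multiplier estimates would be a Lagrange multiplier. For $1<r<2$, use Proposition~\ref{prop:small}(i). If \eqref{eq:range} fails, then either $r\ge3/2$, or $1<r<3/2$ and $\nu\le r-1$. The first case is covered by Theorem~\ref{thm:spurious} with $\ell=2$, and the second by Proposition~\ref{prop:small}(ii).
\end{proof}

\subsection{The choice of parameters and exponents}

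One might try to balance the two kinds of constraints by giving them separate penalty parameters, such as $\rho$ for the squares and $\rho^3$ for the fourth powers. No pair of parameter sequences fixed in advance restores the guarantees.

\begin{proposition}
Let $\ell\in\{1,2\}$ and $r\ge1+1/\ell$, and let $\rho_k\to\infty$ and $\sigma_k\to\infty$ be given. There is a model problem with $C^\infty$ data such that, along a subsequence, the functions
\begin{equation}\label{eq:two}
f+\frac{\rho_k}{\alpha}|P|^\alpha+\frac{\sigma_k}{\beta}|Q|^\beta
\end{equation}
have local minimizers converging to the origin. The origin satisfies FEB, but it is not a KKT point if $\ell=1$, and it violates WSOC if $\ell=2$.
\end{proposition}
\begin{proof}
Take $f=-x_1-\eta x_2^\ell$ with $\eta>0$. Suppose first that $\sigma_k/\rho_k$ is bounded along a subsequence. Let $P=x_1x_2$ and $Q=x_1$. With $t_k=\sigma_k^{-1/(\beta-1)}$ and $x=(t_kX_1,(\sigma_k/\rho_k)^{1/\alpha}t_k^{r-1}X_2)$, the function \eqref{eq:two} divided by $t_k$ equals
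\[
\Phi(X)-\eta\,(\sigma_k/\rho_k)^{\ell/\alpha}\,t_k^{\ell(r-1)-1}X_2^\ell .
\]
If $\eta$ is small enough, the argument in the proof of Theorem~\ref{thm:spurious} gives local minimizers with $X\in D$ along the subsequence. They tend to the origin.

Otherwise $\sigma_k/\rho_k\to\infty$. Let $P=x_1$ and $Q=x_1\big(x_2^2+e^{-1/x_1^2}\sin^2(\pi/x_1)\big)$, with $Q=0$ on the line $x_1=0$. Then $Q$ is of class $C^\infty$, and $(1/j,0)$ is an isolated zero of $Q$ for each integer $j\ge1$. The functions \eqref{eq:two} divided by $\sigma_k$ converge to $|Q|^\beta/\beta$ uniformly on compact sets. For each $j$ and all large $k$, they therefore have a local minimizer within distance $1/j$ of $(1/j,0)$. A diagonal choice finishes the proof.
\end{proof}

Changing the exponents does restore them. We state the simplest case.

\begin{corollary}
Run the penalty method or the augmented Lagrangian method above with $a=b>2$, for instance with $a=b=4$. Then the subproblems are of class $C^2$. Every feasible accumulation point that satisfies EB is a KKT point, and the multiplier estimates are bounded along any subsequence converging to it. If the point satisfies FEB, then it satisfies WSOC.
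\end{corollary}
\begin{proof}
If $\rho_k\to\infty$, apply Theorem~\ref{thm:main} with $r=1$ and $\nu=0$. Otherwise $\rho_k$ is eventually constant and $R_k\to0$. Along a subsequence converging to $\bar x$, the vectors $\lambda^k$ and $\theta^k$ are then bounded. For $i\in\I\setminus A(\bar x)$, the limit $R_k\to0$ forces $s_i^k\to0$, so $\lambda_i^k=\theta_i^k=0$ for large $k$. It remains to pass to the limit in \eqref{eq:first}, and in \eqref{eq:second} tested with a fixed $d\in S(\bar x,\bar x)$.
\end{proof}

\section{Conclusion}

We have determined how the exponents of a penalty function affect its limit points under error bound conditions. Only their ratio matters. Bounded multiplier estimates require equal exponents, second-order stationarity requires a ratio below $3/2$, and first-order stationarity requires a ratio below $2$. If the equalities are squared and the constraint Hessians are locally Lipschitz, the subproblems are twice continuously differentiable and the second-order guarantee holds exactly for $2<b<3$, a range that contains no integer. Raising all violations to the fourth power gives the smoothness of \eqref{eq:quartic} together with all three guarantees.

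Two questions remain. The first is to find a geometric CQ that replaces EB when $r\ge2$. The second concerns conic problems, where a twice differentiable penalty for the cone constraint may be combined with a quadratic one for the equalities. The proof of Theorem~\ref{thm:wsoc} uses the polyhedral structure of the constraints, and we do not know whether the threshold $3/2$ persists there.

\end{document}
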